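# The Power Limit of FDR-Controlled Long-Only Index Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse index tracking selects a few of $p$ strongly correlated stocks from $n<p$ trading days. Existing guarantees on the false discovery rate (FDR) in this setting rest on assumptions about dependence or sparsity. We ask how much can be discovered when the only structure assumed is that the index is long-only and fully invested. We construct a selector that controls the FDR in finite samples for every return matrix, every such index and every level of Gaussian noise. For factor markets, we determine the largest asymptotic true positive rate of any selector with this guarantee, and show that the proposed selector attains it. For an index with $s$ constituents, full power at FDR level $\alpha$ has the sharp threshold $n=2D_\alpha\log(p/s)$, where $D_\alpha$ is $(1-\alpha)s$ plus the effective number of the $\alpha s$ smallest holdings. Below the threshold, the constituents can still be found when the noise is small, but no selector with the guarantee has full power.

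## I. Introduction

A sparse tracking portfolio follows an index with few stocks, holds no short positions and invests its whole budget [2]. Machkour, Palomar and Muma [1] proposed to choose these stocks by controlling the FDR [3]. Their selector handles overlapping groups of correlated stocks with a nearest neighbors penalty. The no-shorting and budget rules enter only afterwards, when the selected stocks are weighted.

This paper asks whether those two rules can themselves replace all assumptions on the correlations, and how many trading days are then needed. Available methods do not answer this, because they

1. require $n\ge p$ [4]–[6],
2. require the joint law of the returns [7], successful screening [8], or sparsity and design conditions [9], or
3. assume that null stocks compete fairly with independent dummy variables [10], an assumption that [1] and [11] inherit.

The third assumption matters in factor markets. Koka and Muma [12] observe the FDR of dummy-based selectors rising with dependence, and their remedy has no FDR theorem.

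We answer the question by

1. turning any tracking method into a selector that controls the FDR for every return matrix (Theorem 1),
2. determining the optimal asymptotic power in factor markets and the sharp threshold for full power (Theorem 2 and Corollary 1), and
3. showing that, for very sparse indices, the same limit binds even if the returns are known to be i.i.d. Gaussian and only their covariance is unknown (Theorem 3).

The closest work is Meinshausen's group-bound [13]. It tests groups of coefficients of the basis pursuit solution for arbitrary designs and gives sufficient conditions for power. Sign constraints are also known to regularize estimation [14], [15]. Donoho and Tanner [16] identified $2s\log(p/s)$ as the threshold for uniqueness of a sparse nonnegative representation, and our threshold tends to theirs as $\alpha\to0$. To our knowledge, the optimal power under FDR control and its dependence on the index weights are new.

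*Organization:* Section II sets up the problem. Section III presents the selector, and Section IV proves its optimality.

## II. The Long-Only Selection Problem

### A. Data Model

The index returns $y\in\mathbb R^n$ and stock returns $X=[x_1\cdots x_p]$, $p\ge2$, satisfy

$$y=\mu+\epsilon,\qquad \mu=Xw,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),$$

where $w\in\Delta:=\{w\ge0:\mathbf 1^\top w=1\}$ and $\sigma>0$ are unknown. The constituents are $A=\operatorname{supp}w$, and $s=|A|$. A possibly randomized selector $\widehat A$ has FDR and true positive rate

$$\mathrm{FDR}=\mathbb E\frac{|\widehat A\setminus A|}{|\widehat A|\vee1},\qquad \mathrm{TPR}=\mathbb E\frac{|\widehat A\cap A|}{s}.$$

Fix $\alpha\in(0,1)$. We call a selector *valid* if $\mathrm{FDR}\le\alpha$ for every fixed $X$, every $w\in\Delta$ and every $\sigma>0$.

The proof in [1] does not establish validity in this sense. Its last step is taken from [10], which assumes that the number of selected nulls is dominated by a negative hypergeometric variable.

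We write $P_J$ for the projector onto $\operatorname{span}\{x_j:j\in J\}$, and $\pi(B)=\sum_{j\in B}\pi_j$. The function $H(k)=k\log(ep/k)$, with $H(0)=0$, is increasing on $[0,p]$. It satisfies $H(k)\ge k$ and $\sum_{i\le k}\binom pi\le e^{H(k)}$. "Whp" means with probability tending to one. We use standard concentration, covering and comparison inequalities [17], including

$$\mathbb P(\chi^2_k\le xk)\le(ex)^{k/2},\qquad x>0.\tag{1}$$

### B. Replicas Limit the Power

Suppose that any member of a family $\mathcal B$ of subsets of $U$ could be the set of null stocks. The largest expected number of selections is then the value of a linear program:

$$\Gamma_\alpha(U,\mathcal B)=\max\Big\{\sum_{i,j\in U}\min(\pi_i,\pi_j):\ \pi\ge0,\ \pi(U)\le1,\ \pi(B)\le\alpha\ \ \forall B\in\mathcal B\Big\}.\tag{2}$$

**Lemma 1 (Optimal voting).**

(a) Let $\gamma\in(0,1]$. If a random set $R\subseteq U$ satisfies $\mathbb E[|R\cap B|/(|R|\vee1)]\le\alpha/\gamma$ for all $B\in\mathcal B$, then $\mathbb E|R|\le\Gamma_\alpha(U,\mathcal B)/\gamma$.

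(b) Let $\pi\ge0$ and $\pi(U)\le1$. Draw $\nu>0$ with density $|\{j:\pi_j>\nu\}|$, setting $\nu=\infty$ with the remaining probability $1-\pi(U)$. Then $R=\{j:\pi_j>\nu\}$ satisfies

$$\mathbb E\frac{|R\cap B|}{|R|\vee1}=\pi(B)\quad\text{for all }B\subseteq U,\qquad \mathbb E|R|=\sum_{i,j}\min(\pi_i,\pi_j).$$

*Proof.* For (a), put $\pi_j=\mathbb E[1_{j\in R}/(|R|\vee1)]$. Then $\gamma\pi$ is feasible in (2), and

$$\mathbb E|R|=\sum_{i,j}\mathbb E\frac{1_{i,j\in R}}{|R|\vee1}\le\sum_{i,j}\min(\pi_i,\pi_j).$$

In (b), the density equals $|R|$. Hence $\mathbb E[1_{j\in R}/(|R|\vee1)]=\int_0^{\pi_j}d\nu$ and $\mathbb E|R|=\int_0^\infty|R|^2d\nu$, which give both identities. ∎

Call $B\subseteq A$ *$m$-replicable* if there are $w^{(1)},\dots,w^{(m)}\in\Delta$ that vanish on $B$, satisfy $Xw^{(i)}=\mu$, and have pairwise disjoint supports outside $A$.

**Lemma 2 (Replica bound).** If all members of $\mathcal B$ are $m$-replicable, $m\ge2$, then every valid selector satisfies $\mathbb E|\widehat A\cap A|\le\Gamma_\alpha(A,\mathcal B)/(1-1/m)$.

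*Proof.* Let $R=\widehat A\cap A$ and $B\in\mathcal B$. The data have the same law under $w$ and under each replica. Averaging the FDR over the $m$ replicas gives

$$\alpha\ge\mathbb E\frac{|R\cap B|+(1-1/m)|\widehat A\setminus A|}{|\widehat A|\vee1}\ge\Big(1-\frac1m\Big)\mathbb E\frac{|R\cap B|}{|R|\vee1}.\tag{3}$$

Apply Lemma 1(a). ∎

The no-shorting rule is essential. Without it, any $n+1$ non-constituents in general position replicate $\mu$. The same proof with $\mathcal B=\{A\}$ then gives $\mathrm{TPR}\le\alpha+o(1)$ as $(p-s)/n\to\infty$. This is the power of ignoring the data and selecting all stocks with probability $\alpha$.

## III. Proposed: FDR Control by Refuting Replicas

The selector first fits a tracking portfolio to a perturbed index. It then tests which groups of the chosen stocks a long-only portfolio could do without, and solves (2) for the groups that remain. Its ingredients are response randomization [18], [19], used with a bound on the noise level as in [20], separating hyperplane tests [21], and closed testing [22].

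### A. Algorithm

For $B\subsetneq\{1,\dots,p\}$, let

$$K_B=\operatorname{conv}\{x_j:j\notin B\},\qquad r_B(x)=x-\operatorname{proj}_{K_B}(x),\qquad d_B=\|r_B(\mu)\|.$$

The map $r_B$ is 1-Lipschitz. A *tracker* is any rule that maps $X$, a response and a noise bound to a portfolio in $\Delta$, possibly using independent randomness. The method of [1] is one example.

**Algorithm 1.**

1. **Input:** $X$, $y$, $\alpha$, a tracker and a constant $\tau\in(0,1]$. Set $\eta=\alpha/p$.
2. **Bound the noise.** Let $\kappa_k^2$ be the $\eta2^{-k-2}/\binom pk$-quantile of $\chi^2_{n-k}$. Obtain $\bar\sigma$ by rounding $\min_{|J|\le n/2}\|(I-P_J)y\|/\kappa_{|J|}$ up to an integer power of two.
3. **Track.** Draw $g\sim\mathcal N(0,I)$ and set $\tilde y=y+\tau\bar\sigma g$. Run the tracker on $(X,\tilde y,\bar\sigma)$ to obtain $v\in\Delta$. Let $U=\operatorname{supp}v$ and $t=2\sqrt{\log(2^{|U|+2}/\eta)}$.
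4. **Refute.** For each $B\subseteq U$ with $0<|B|<p$, compute $r=r_B(Xv)$. Refute $B$ if
$$\min_{j\notin B}r^\top(y-x_j)>\frac{\bar\sigma}{\tau}\big[(r^\top g)_++t\|r\|\big].\tag{4}$$
Let $\widehat{\mathcal B}$ consist of the subsets of $U$ that contain no refuted set.
5. **Output** the set $\widehat A$ drawn as in Lemma 1(b) from a maximizer $\pi$ of $\Gamma_{\alpha-\eta}(U,\widehat{\mathcal B})$.

Step 4 solves at most $2^{|U|}$ quadratic programs. The selected stocks can be weighted as in [1].

### B. FDR Control

**Theorem 1 (FDR control).** Algorithm 1 is valid for every tracker and all $n$ and $p$.

*Proof.* For fixed $J$, the variable $\|(I-P_J)y\|^2/\sigma^2$ is noncentral chi-squared with at least $n-|J|$ degrees of freedom. It therefore dominates $\chi^2_{n-|J|}$, and a union bound gives $\mathbb P(\bar\sigma<\sigma)\le\eta/2$.

Let $a_0<a_1<\cdots$ be the powers of two that are at least $\sigma$. Consider Steps 3 and 4 with the constant $a=a_i$ in place of $\bar\sigma$. The Gaussian vector

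$$\xi=\epsilon-\frac{\sigma^2}{\tau a}g$$

is uncorrelated with $\tilde y$, so it is independent of $v$. Its coordinates are i.i.d. with variance at most $2\sigma^2/\tau^2$.

If $w$ vanishes on $B$, the no-shorting and budget rules give

$$\min_{j\notin B}r^\top(y-x_j)\le\sum_jw_j\,r^\top(y-x_j)=r^\top\epsilon .$$

Since $\sigma^2/(\tau a)\le a/\tau$, refuting $B$ forces $r^\top\xi>(a/\tau)t\|r\|$. Given $v$, this has probability at most

$$e^{-a^2t^2/(4\sigma^2)}\le\big(\eta2^{-|U|-2}\big)^{4^i}\le\eta\,2^{-|U|}4^{-i-1}.$$

Summing over $B$ and $i$ gives at most $\eta/3$.

Thus, with probability at least $1-\eta$, no set of null stocks is refuted, and $U\setminus A\in\widehat{\mathcal B}$. On this event, Lemma 1(b) shows that the false discovery proportion has conditional mean $\pi(U\setminus A)\le\alpha-\eta$. Hence $\mathrm{FDR}\le\alpha$. ∎

The proof also allows the minimum in Step 2 to be restricted to any nonempty, data-dependent collection of sets.

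### C. Power for Arbitrary Returns

From now on, $s\to\infty$ and $p/s\to\infty$, with $\alpha$ and $\tau$ fixed. Put

$$\lambda=\sqrt{2\log(p/s)}.$$

**Proposition 1 (Refutation of distant sets).** Let $X$ be arbitrary and independent of $(\epsilon,g)$. Suppose that, for a deterministic sequence $d>0$, whp

$$|U|\le2s,\qquad \|Xv-\mu\|=o(d),\qquad \sigma\le\bar\sigma=O\big(d/(\sqrt s\lambda)\big).$$

Then whp every $B\subseteq A\cap U$ with $d_B\ge d$ is refuted.

*Proof.* Choose a deterministic $d_0=o(d)$ such that whp $Xv$ belongs to

$$\mathcal M=\{Xv':v'\in\Delta,\ |\operatorname{supp}v'|\le2s,\ \|Xv'-\mu\|\le d_0\}.$$

Condition on $X$ and fix $B\subseteq A$. Because $r_B$ is 1-Lipschitz, the Sudakov–Fernique inequality gives

$$\mathbb E\sup_{x\in\mathcal M}(r_B(x)-r_B(\mu))^\top g\le\mathbb E\sup_{x\in\mathcal M}(x-\mu)^\top g\le d_0\,\mathbb E\max_{|J|=3s}\|P_Jg\|=O(d_0\sqrt s\lambda).$$

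The first supremum is $d_0$-Lipschitz in $g$, so it exceeds its mean by $2d_0\sqrt s$ with probability at most $e^{-2s}$. Also $\mathbb P(r_B(\mu)^\top g>2d_B\sqrt s)\le e^{-2s}$. A union bound over the $2^s$ sets shows that whp

$$r_B(x)^\top g\le2d_B\sqrt s+O(d_0\sqrt s\lambda)=o(d_B\sqrt s\lambda),$$

uniformly over $x\in\mathcal M$ and $B\subseteq A$ with $d_B\ge d$. The same bound holds with $-\epsilon/\sigma$ in place of $g$.

For $r=r_B(Xv)$, we have $\|r\|=(1+o(1))d_B$. Moreover, $t^2=O(s+\log p)=o(s\lambda^2)$. The right side of (4) is therefore $o(d_B^2)$. The projection of $Xv$ maximizes $r^\top x$ over $K_B$, so the left side equals

$$\|r\|^2+r^\top(\mu-Xv)+r^\top\epsilon\ge(1-o(1))d_B^2.\qquad∎$$

## IV. Tracking an Index in a Factor Market

### A. The Optimal Power

For nonzero $u\ge0$, let $N(u)=(\mathbf 1^\top u)^2/\|u\|^2$ be its effective number of holdings. We evaluate power under the following conditions, in which $c>0$ and $\theta\in(0,1/2)$ are constants.

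**(A1)** The returns are $x_j=Fb_j+z_j$, with $q=o(n)$ unobserved factors $F\in\mathbb R^{n\times q}$. The matrix $Z=[z_1\cdots z_p]$ has i.i.d. $\mathcal N(0,1)$ entries, and $Z$, $\epsilon$ and $(F,b_1,\dots,b_p)$ are independent.

**(A2)** $n\ge cs\lambda^2$ and $\min_{j\in A}w_j\ge c/s$.

**(A3)** Whp the following holds for every $u\in\mathbb R_+^A$ with $N(u)\ge cs$. Each closed half-space containing $\bar b(u)=\sum_ju_jb_j/\mathbf 1^\top u$ contains the loadings of at least $\theta p$ non-constituents.

Condition (A3) excludes an extreme factor tilt, and only the upper bound on power needs it. It holds for overlapping sectors if each constituent shares its loading vector with $\theta p$ non-constituents, because a half-space containing $\bar b(u)$ contains some $b_j$ with $j\in A$.

For nonempty $B\subseteq A$, define

$$D(B)=\max\{N(u):0\le u\le w,\ u_j=w_j\text{ for }j\in B\}.$$

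This is the effective size of the most diversified slice of the index that contains all of $B$. Put

$$\mathcal B_\ell=\{B:D(B)\ge\ell\},\qquad \Pi_\alpha(\ell)=\Gamma_\alpha(A,\mathcal B_\ell)/s.$$

The nondecreasing function $\Pi_\alpha$ depends only on $\alpha$ and $w$. Call the tracker in Step 3 *consistent* if whp $|U\triangle A|=o(s)$ and $\|Xv-\mu\|=o(\sqrt{n/s})$. The TPR is now also averaged over $X$.

**Theorem 2 (Optimal power).** Assume (A1)–(A3) and fix $\delta\in(0,1)$.

(a) At any noise level, every valid selector has
$$\mathrm{TPR}\le\Pi_\alpha\big((1+\delta)n/\lambda^2\big)+o(1).$$

(b) If $\sigma^2s^2\lambda^2=O(n)$ and the tracker is consistent, Algorithm 1 has
$$\mathrm{TPR}\ge\Pi_\alpha\big((1-\delta)n/\lambda^2\big)-o(1).$$

(c) If $\sigma^2s^2\lambda^2=o(n)$, the following tracker, which uses neither $s$ nor $\sigma$, is consistent:
$$v\in\arg\min_{v'\in\Delta}\ \|\tilde y-Xv'\|^2+80\bar\sigma^2H(|\operatorname{supp}v'|).\tag{5}$$

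When $n\asymp s\lambda^2$, part (b) allows a constant signal-to-noise ratio $1/(s\sigma^2)$. Part (c) lets this ratio grow arbitrarily slowly.

The transition to full power has a closed form. Order the nonzero weights as $w_{(1)}\le\dots\le w_{(s)}$. For $\beta\in(0,1]$, set

$$D_\beta=s-k+N(w_{(1)},\dots,w_{(k)}),\qquad k=\lceil\beta s\rceil .$$

**Corollary 1 (Sharp threshold).** Assume (A1)–(A3) and fix $\delta\in(0,1)$.

(i) If $n\ge(1+\delta)\,2D_\alpha\log(p/s)$, then Algorithm 1 has $\mathrm{TPR}\to1$ under the conditions of Theorem 2(b).

(ii) If $n\le(1-\delta)\,2D_\alpha\log(p/s)$, then every valid selector has $\limsup\mathrm{TPR}<1$.

(iii) If $n\le(1-\delta)\,2\log(p/s)/\|w\|^2$, then every valid selector has $\limsup\mathrm{TPR}\le\alpha$.

We always have $(1-\alpha)s\le D_\alpha\le s$. For equal weights, the optimal power jumps from $\alpha$ to $1$ at $2s\log(p/s)$, whatever the target level.

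Unequal weights can permit full power below this Donoho–Tanner threshold, where $w$ is no longer identifiable in $\Delta$. For example, if a quarter of the constituents have $1/100$ of the common weight of the others, then $D_{0.3}\approx0.755s$.

Finally, the constant $c$ may be arbitrarily small. Hence, when the noise is small, (5) still finds almost all constituents in case (iii), although no valid selector then has nontrivial power.

### B. Which Groups Can Be Replicated

The next two lemmas show that $D(B)=n/\lambda^2$ separates replicable sets from distant ones, simultaneously for all $B$.

**Lemma 3 (Separation).** Whp, every nonempty $B\subseteq A$ with $D(B)\le(1-\delta)n/\lambda^2$ satisfies $d_B\ge(\delta/3)\sqrt n\,\|w_B\|$.

*Proof.* Condition on $F$, and let $Q$ have $n-q$ orthonormal columns orthogonal to $F$. Then $G=Q^\top Z$ is standard Gaussian, and $\|Xh\|\ge\|Gh\|$ for all $h$.

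Gordon's inequality [23], in the form given in [24], states that for continuous $\psi$, real $x$ and independent standard Gaussian vectors $g_1\in\mathbb R^{n-q}$, $g_2\in\mathbb R^p$,

$$\mathbb P\Big(\min_{\|h\|=1}[\|Gh\|+\psi(h)]<x\Big)\le2\,\mathbb P\Big(\min_{\|h\|=1}[\|g_1\|-g_2^\top h+\psi(h)]\le x\Big).$$

Take $\psi(h)=\lambda\|h_{A^c}\|_1$. For unit $h$,

$$g_2^\top h-\psi(h)\le\Big(\|g_{2,A}\|^2+\sum_{j\notin A}(|g_{2,j}|-\lambda)_+^2\Big)^{1/2}.$$

The square of the right side has mean at most $s+pe^{-\lambda^2/2}=2s=o(n)$. Hence whp

$$\|Xh\|\ge(1-o(1))\sqrt n\,\|h\|-\lambda\|h_{A^c}\|_1\quad\text{for all }h.\tag{6}$$

Let $h=w-w'$, where $w'\in\Delta$ vanishes on $B$. The positive part $u$ of $h$ is feasible in the definition of $D(B)$. Therefore

$$\|h_{A^c}\|_1=\mathbf 1^\top h_A\le\mathbf 1^\top u\le\sqrt{D(B)}\,\|h\|.$$

Insert this in (6), and use $1-\sqrt{1-\delta}\ge\delta/2$ and $\|h\|\ge\|w_B\|$. ∎

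The converse builds on the fact that a Gaussian polytope contains a large ball [25]. We need a version that also matches factor exposures and provides many disjoint representations.

**Lemma 4 (Replication).** There is a sequence $m\to\infty$ such that whp every $B\in\mathcal B_{(1+\delta)n/\lambda^2}$ is $m$-replicable.

*Proof.* Since $D(B)\le s$, the family is empty unless $n\le s\lambda^2$, which we now assume. Then $s=o(n)$ and $n=o(p)$. Whp, $\|Z_A\|_{\rm op}\le(1+o(1))\sqrt n$ and $\|Z\|_{\rm op}\le3\sqrt p$.

Let $u$ attain $D(B)$, and put $\zeta=Zu/\mathbf 1^\top u$. For a constant $\gamma=\gamma(\delta)\in(0,1)$, uniformly in $B$,

$$\|\zeta\|\le(1+o(1))\sqrt{n/D(B)}\le(1-\gamma)\lambda.\tag{7}$$

Let $\rho=\mathbb P(\mathcal N(0,1)\ge(1-\gamma)\lambda+1)$ and $M=\theta p\rho/4$. Eventually $\rho\ge e^{-(1-\gamma)\lambda^2/2}$. Thus $M\ge(\theta/4)se^{\gamma\lambda^2/2}$ and $M/(n\lambda^2)\to\infty$.

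Condition on the loadings. Let $\mathcal I$ consist of the sets of at least $\theta p$ non-constituents that are cut out by half-spaces of loadings. The Sauer–Shelah lemma gives $|\mathcal I|\le e^{H(q+1)}\le e^{n\lambda^2}$. Take a net of the unit sphere in $\mathbb R^n$ with mesh $\sqrt{M/(9p)}$ and size at most $(81p/M)^{n/2}\le e^{n\lambda^2}$.

Fix $I\in\mathcal I$ and a net point $a$. The number of $j\in I$ with $a^\top z_j\ge(1-\gamma)\lambda+1$ is binomial with mean at least $4M$. It is below $2M$ with probability at most $e^{-M/2}$. By a union bound, whp this happens for no pair $(I,a)$.

Moving $a$ by at most the mesh changes $Z^\top a$ by a vector of squared norm at most $M$. So at most $M$ coordinates change by more than one. Consequently, whp

$$|\{j\in I:a^\top z_j\ge(1-\gamma)\lambda\|a\|\}|\ge M\quad\text{for all }I\in\mathcal I,\ a\in\mathbb R^n.\tag{8}$$

Consider a closed half-space in $\mathbb R^{q+n}$ with inner normal $(a',a)$ that contains $(\bar b(u),\zeta)$. By (A3), the set $I=\{j\notin A:a'^\top b_j\ge a'^\top\bar b(u)\}$ belongs to $\mathcal I$. By (7) and (8), the half-space contains at least $M$ of the points $(b_j,z_j)$, $j\notin A$.

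It follows by separation that $(\bar b(u),\zeta)$ stays in the convex hull of these points after fewer than $M$ of them are deleted. Carathéodory's theorem represents it using at most $q+n+1\le2n$ points. Deleting these and repeating gives $m=\lfloor M/(2n)\rfloor$ vectors $\omega^{(i)}\in\Delta$ with disjoint supports in $A^c$ and $X\omega^{(i)}=Xu/\mathbf 1^\top u$. The portfolios

$$w^{(i)}=w-u+(\mathbf 1^\top u)\,\omega^{(i)}$$

are the required replicas. ∎

### C. Proofs of the Optimality Results

*Proof of Theorem 2(a).* Apply Lemma 2 conditionally on $X$, on the event of Lemma 4. ∎

*Proof of Theorem 2(b).* Take $J=A$ in Step 2. The logarithm of the inverse quantile level is $O(s\lambda^2)=O(n)$, so (1) gives $\kappa_s^2\ge c'n$ for a constant $c'>0$. Since $\|(I-P_A)y\|\le\|\epsilon\|$, whp

$$\sigma\le\bar\sigma=O(\sigma).\tag{9}$$

Let $\ell=(1-\delta)n/\lambda^2$ and fix $L>1$. By Lemma 3 and (A2), whp every $B\subseteq A$ outside $\mathcal B_\ell$ with $|B|\ge\alpha s/L$ satisfies

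$$d_B\ge d:=(c\delta/3)\sqrt{\alpha n/(Ls)}.$$

Proposition 1 applies with this $d$. Whp, therefore, each $B\in\widehat{\mathcal B}$ has either $B\cap A\in\mathcal B_\ell$ or $|B\cap A|<\alpha s/L$.

Let $\pi$ attain $\Gamma_\alpha(A,\mathcal B_\ell)$. Define $\pi'_j=(1-1/p)\min(\pi_j,L/s)$ on $A\cap U$, and $\pi'_j=0$ on $U\setminus A$. In both cases $\pi'(B)\le\alpha-\eta$, so $\pi'$ is feasible in Step 5.

Every row of the matrix $(\min(\pi_i,\pi_j))$ sums to at most one. The truncation affects at most $s/L$ rows, and deleting an index removes one row and one column. Hence

$$\Gamma_{\alpha-\eta}(U,\widehat{\mathcal B})\ge(1-1/p)\big(s\Pi_\alpha(\ell)-s/L-2|A\setminus U|\big).$$

By Lemma 1(b), the left side is the conditional mean of $|\widehat A|$. At most $|U\setminus A|=o(s)$ selections are false. Thus $\mathrm{TPR}\ge\Pi_\alpha(\ell)-1/L-o(1)$, and $L$ was arbitrary. ∎

*Proof of Theorem 2(c).* The first step is the usual model selection argument [26]. Write

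$$k=|U|,\qquad k_0=|U\setminus A|,\qquad T=\|Xv-\mu\|,\qquad W=\|P_{A\cup U}(\tilde y-\mu)\|.$$

For a standard Gaussian $g'$ and fixed $J\subseteq A^c$ of size $i$,

$$\mathbb P\Big(\|P_{A\cup J}g'\|>\sqrt{s+i}+\sqrt{2(H(i)+i+s)}\Big)\le e^{-H(i)-i-s}.$$

So whp $\|P_{A\cup J}g'\|^2\le10(s+H(|J|))$ for all $J$. Applying this to $g$ and $\epsilon/\sigma$ gives $W^2\le40\bar\sigma^2(s+H(k_0))$.

Comparing $v$ with $w$ in (5) yields $T^2-2TW\le80\bar\sigma^2(H(s)-H(k))$. Therefore

$$0\le(T-W)^2\le40\bar\sigma^2\,[s+H(k_0)+2H(s)-2H(k)].\tag{10}$$

As $k_0\le k$, it follows that $H(k)\le3H(s)$, and eventually $k\le4s$. Now (9) and (10) give $T=O(\sigma\sqrt s\lambda)=o(\sqrt{n/s})$.

Take $G$ from Lemma 3. For fixed $J$ with $|J|\le4s$, the distance from $Gw$ to the span of $G_J$ has the law of $\|w_{A\setminus J}\|\chi_{n-q-|J|}$. There are $e^{O(n)}$ such sets. By (1), for a sufficiently small constant $c''>0$, whp all these distances are at least $c''\sqrt n\|w_{A\setminus J}\|$. Taking $J=U$ gives $\|w_{A\setminus U}\|^2=o(1/s)$. By (A2), $|A\setminus U|=o(s)$.

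Finally, $H(x)=x\lambda^2/2+O(s)$ uniformly on $[0,4s]$, and $k=s+k_0-o(s)$. Substituting both in (10) gives $k_0=o(s)$. ∎

*Proof of Corollary 1.* We first show that, for $k=\lceil\beta s\rceil$,

$$\max_{|B|\ge k}D(B)=D_\beta.\tag{11}$$

Minimizing a quadratic gives

$$s-N(u)=\min_{x>0}\sum_{j\in A}(1-xu_j)^2,\qquad s-D_\beta=\min_{x>0}\sum_{i\le k}(1-xw_{(i)})^2.\tag{12}$$

Let $u$ be feasible for a set $B$ with $|B|\ge k$. Fix $x$, and let $l$ count the $i\le k$ with $xw_{(i)}<1$.

For $i\le l$, the $i$th smallest constituent has $u_j\le w_{(i)}<1/x$. For $l<i\le k$, the $i$th smallest member of $B$ has rank above $l$ in $A$, and $u_j\ge w_{(i)}\ge1/x$. These $k$ stocks are distinct, and each satisfies $(1-xu_j)^2\ge(1-xw_{(i)})^2$. Hence $N(u)\le D_\beta$.

The second minimum in (12) is attained at some $x^*$ with $w_{(1)}\le1/x^*\le w_{(k)}$. Taking $u=w$ on the $k$ smallest constituents and $u_j=1/x^*$ on the others gives equality. This proves (11).

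In case (i), choose $\delta'>0$ with $(1-\delta')(1+\delta)>1$. By (11), all members of $\mathcal B_{(1-\delta')n/\lambda^2}$ have size below $\alpha s$. Thus $\pi\equiv1/s$ is feasible and $\Pi_\alpha=1$. Apply Theorem 2(b).

Conversely, suppose that $\mathcal B_\ell$ contains a set $B$ of size at least $\beta s$. Bounding the rows in (2) separately for $i\in B$ and $i\notin B$ gives

$$s\Pi_\alpha(\ell)\le s\pi(B)+(s-|B|)\le(\alpha+1-\beta)s.\tag{13}$$

Since $D_1=1/\|w\|^2$, Theorem 2(a) and (13) with $\beta=1$ prove (iii).

For (ii), let $\alpha<\beta\le(1+\alpha)/2$. The minimizer for $D_\alpha$ in (12) is at most $s/c$. Also $w_{(i)}\le1/(s-i+1)=O(1/s)$ for $i\le\lceil\beta s\rceil$. Using that minimizer for $D_\beta$ shows

$$D_\alpha-D_\beta=O((\beta-\alpha)s+1).$$

Because $D_\alpha\ge(1-\alpha)s$, some fixed $\beta>\alpha$ eventually satisfies $D_\beta\ge(1-\delta/2)D_\alpha\ge(1+\delta/2)n/\lambda^2$. Theorem 2(a), (11) and (13) then give $\limsup\mathrm{TPR}\le1-(\beta-\alpha)$. ∎

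### D. Gaussian Returns with Unknown Covariance

The replicas in Lemma 4 depend on the realized returns. One might therefore hope to avoid the limit by controlling the FDR only on average over $X$. For very sparse indices, this does not help.

**Theorem 3 (Unknown covariance).** Assume (A2), $n=p^{o(1)}$ and $\sigma\ge p^{-o(1)}$. Suppose that a selector controls the FDR on average over $X$, for all $w\in\Delta$, whenever the rows of $X$ are i.i.d. centered Gaussian with a positive definite covariance. Consider the market (A1) with $x_j=f+z_j$, where $f$ has i.i.d. centered Gaussian entries. There the selector obeys the bound of Theorem 2(a).

*Proof.* Set $m=\lceil\log p\rceil$ and $k=\lceil n\log p/\sigma^2\rceil=p^{o(1)}$. Split $A^c$ into $m$ parts, each containing $k$ disjoint blocks of size $M=\lfloor(p-s)/(mk)\rfloor=p^{1-o(1)}$.

Fix a part and a set $B\in\mathcal B_{(1+\delta)n/\lambda^2}$. Take $u$, $\zeta$ and $\gamma$ from (7). Form $J$ by drawing one stock uniformly from each block of the part, and obtain $X'$ by adding $\zeta$ to the columns in $J$.

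For fixed $J$, each row of $X'$ is the common factor plus an invertible linear transformation of a row of $Z$. The selector therefore controls the FDR under the design $X'$ and the weights

$$w'=w-u+(\mathbf 1^\top u/k)\,\mathbf 1_J\in\Delta .$$

All stocks in $B$ and all non-constituents outside the chosen part are null under $w'$.

We show that the mixture of these models over $J$ is within $o(1)$ of the original model in total variation. First,

$$X'w'-Xw=(\mathbf 1^\top u)\,k^{-1}\sum_{j\in J}z_j.$$

Replacing the response by $Xw+\epsilon$ thus changes the joint law by at most $\sqrt{n/k}/\sigma=o(1)$.

Next, condition on $(f,Z_A,\epsilon)$, which determine this response and $\zeta$. The blocks are independent. Relative to the original model, each has likelihood ratio

$$\Lambda=\frac1M\sum_{j\in\text{block}}e^{\zeta^\top z_j-\|\zeta\|^2/2}.$$

On the event (7), eventually $\|\zeta\|^2\le2(1-\gamma)\log M$. The von Bahr–Esseen inequality [27] states that $\mathbb E|\sum Y_j|^{1+\gamma}\le2\sum\mathbb E|Y_j|^{1+\gamma}$ for independent centered $Y_j$. It gives

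$$\mathbb E|\Lambda-1|^{1+\gamma}\le4M^{-\gamma}e^{\gamma(1+\gamma)\|\zeta\|^2/2}\le4M^{-\gamma^3}.$$

The $k$ blocks together contribute at most $k(4M^{-\gamma^3})^{1/(1+\gamma)}=o(1)$ to the total variation.

These bounds are uniform in $B$ and in the part. Averaging over the $m$ parts proves (3) in the original model, with $\alpha+o(1)$ in place of $\alpha$. Lemma 1(a) completes the proof. ∎

## V. Conclusion

Under Gaussian noise, the no-shorting and budget rules suffice for finite-sample FDR control with arbitrarily correlated stocks and more stocks than trading days. In factor markets, the best possible power is determined by the index weights through (2), and full power has the sharp threshold $2D_\alpha\log(p/s)$.

The threshold is a first-order statement as $p/s\to\infty$, and we make no empirical claim for quarterly windows. The refutation step is exponential in the portfolio size, while Step 2 and the tracker (5) use exhaustive search. Attaining the optimal power in polynomial time, and finding it when $s$ is proportional to $p$, remain open.

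## References

[1] J. Machkour, D. P. Palomar, and M. Muma, "FDR-controlled portfolio optimization for sparse financial index tracking," arXiv:2401.15139, 2024.

[2] K. Benidis, Y. Feng, and D. P. Palomar, "Sparse portfolios for high-dimensional financial index tracking," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[3] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate," *J. R. Stat. Soc. B*, vol. 57, 1995.

[4] R. F. Barber and E. J. Candès, "Controlling the false discovery rate via knockoffs," *Ann. Statist.*, vol. 43, 2015.

[5] W. Fithian and L. Lei, "Conditional calibration for false discovery rate control under dependence," *Ann. Statist.*, vol. 50, 2022.

[6] S. Sengupta and L. Janson, "Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model," arXiv:2610.42122, 2026.

[7] E. J. Candès, Y. Fan, L. Janson, and J. Lv, "Panning for gold," *J. R. Stat. Soc. B*, vol. 80, 2018.

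[8] R. F. Barber and E. J. Candès, "A knockoff filter for high-dimensional selective inference," *Ann. Statist.*, vol. 47, 2019.

[9] A. Javanmard and H. Javadi, "False discovery rate control via debiased lasso," *Electron. J. Stat.*, vol. 13, 2019.

[10] J. Machkour, M. Muma, and D. P. Palomar, "The terminating-random experiments selector," *Signal Process.*, vol. 231, 2025; arXiv:2110.06048.

[11] J. Machkour, M. Muma, and D. P. Palomar, "High-dimensional false discovery rate control for dependent variables," *Signal Process.*, vol. 234, 2025.

[12] T. Koka and M. Muma, "Scalable variable selection under predictor dependence with adaptive virtual dummies," arXiv:2609.31257, 2026.

[13] N. Meinshausen, "Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design," *J. R. Stat. Soc. B*, vol. 77, 2015.

[14] N. Meinshausen, "Sign-constrained least squares estimation for high-dimensional regression," *Electron. J. Stat.*, vol. 7, 2013.

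[15] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models," *Electron. J. Stat.*, vol. 7, 2013.

[16] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[18] X. Tian and J. Taylor, "Selective inference with a randomized response," *Ann. Statist.*, vol. 46, 2018.

[19] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: splitting a single data point," arXiv:2112.11079, 2021.

[20] J. Leiner and A. Ramdas, "Graph fission and cross-validation," arXiv:2401.15063, 2024.

[21] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Stat.*, vol. 9, 2015.

[22] J. J. Goeman and A. Solari, "Multiple testing for exploratory research," *Statist. Sci.*, vol. 26, 2011.

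[23] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[24] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," in *Proc. COLT*, 2015.

[25] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[26] L. Birgé and P. Massart, "Gaussian model selection," *J. Eur. Math. Soc.*, vol. 3, 2001.

[27] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
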